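# Bounded-Radius Routing with No Radius Slack: A Quasi-Polynomial Approximation Scheme for Spanning Trees on Polynomial Manhattan Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded-radius spanning tree problem asks for the shortest tree on given terminals of the Manhattan plane in which no source–sink path is longer than $D$. We compute a terminal-only tree that has radius at most $D$ and is within a factor $1+\varepsilon$ of the shortest such tree. For integer terminals within distance $\Delta$ of the source, the deterministic running time is $\exp(2^{O(1/\varepsilon)}\log^{O(1)}\Delta)$. For fixed $\varepsilon$ and polynomially bounded coordinates, this is quasi-polynomial in the number of terminals. The same time suffices to approximate the whole cost–radius frontier with no error in the radius. In four dimensions the problem is APX-hard, even with polynomially bounded coordinates.

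## 1 Introduction

A router that misses a timing budget by one percent has still missed it. Cong et al. [1] accordingly posed performance-driven routing with a hard constraint: among the spanning trees of radius at most $D$, find the shortest.

The guarantees that followed concern a more forgiving question. The bounded-radius construction of [1] and the shallow-light trees of Khuller, Raghavachari and Young [2] compare a tree with the minimum spanning tree, and their bounds diverge as the radius budget tightens. The Prim–Dijkstra family [3] sweeps the tradeoff without certifying how close it comes to the best tree for a given budget.

Zhu [4] recently proved that the terminal-only Manhattan problem is weakly NP-complete. That paper also constructs a tree within a factor two of both natural lower bounds, and asks whether a portfolio can approximate the frontier with factors below two. The underlying optimization question remained unanswered: how well can length be approximated when the radius may not be exceeded at all?

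Geometric approximation schemes do not apply directly. They reroute a solution through portals, and an arbitrarily small detour can make a tight sink infeasible. Without Steiner points, there may be no vertex at which to merge two paths.

This paper makes three contributions.

- We give a $(1+\varepsilon)$-approximation that respects the radius exactly. For fixed $\varepsilon$, it runs in quasi-polynomial time when the coordinates are polynomially bounded.
- Within the same time, we compute $O(\varepsilon^{-1}\log n)$ trees that cover every spanning tree with factor $1+\varepsilon$ in length and factor $1$ in radius.
- We prove APX-hardness in four dimensions. Unless NP has quasi-polynomial algorithms, the scheme therefore cannot extend to all fixed dimensions.

## 2 The Cost–Radius Problem

### 2.1 Model

The input is a set $V\subset\mathbb Z^2$ of $n$ terminals, a source $r\in V$, and an integer $D$. Any two terminals may be joined, at their Manhattan distance $d$. For a spanning tree $T$, let $L(T)$ be its length and $R(T)=\max_v d_T(r,v)$ its radius. Let $M$ be the MST length and $\Delta=\max_v d(r,v)$. We assume $D\ge\Delta\ge2$ and write

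$$\mathrm{OPT}(D)=\min\{L(T):R(T)\le D\}.$$

**Example 1 (Edges that cannot be merged).** Put $r$ at the origin, let $D\ge20k^2$, and for $1\le j\le k$ set

$$u_j=(10kj,\ j-k-1),\qquad v_j=(10kj,\ D-10kj-2(k+1-j)).$$

The path $r,u_j,v_j$ has length exactly $D$, and every path to $v_j$ through another $u_i$ is too long. The $k$ edges $u_jv_j$ cross one horizontal line, and no $u_i$ can take over another's edge.

### 2.2 Earlier guarantees

For $D>\Delta$, the height partition of [4] gives radius at most $D$ and length at most $(1+\Delta/(D-\Delta))M$. Exact search and heuristics are studied in [5]. The problem also reduces to directed Steiner tree on pairs (terminal, remaining radius), which gives a polylogarithmic ratio in time quasi-polynomial in $nD$ [6, 7]. We know of no published constant-factor approximation valid for all $D$, even in that time.

### 2.3 Neighboring models

Lu and Ruan [8] gave a PTAS for rectilinear Steiner arborescences, where Steiner points are free and every path must be shortest. Maßberg [9] handles path-length restrictions for a fixed Steiner topology. Le et al. [10] approximate Euclidean shallow-light trees while relaxing the stretch. Recent results on length-constrained design in planar graphs [11, 12] do not cover the complete terminal graph, whose edges cross.

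We borrow the randomly shifted quadtree from Arora [13] and the averaging over offsets from Hochbaum and Maass [14]. Our dynamic program records which vertices serve a cell from outside, in the spirit of [15]. Cutting a tree at height thresholds follows [1, 2, 4].

## 3 New Theory

### 3.1 An approximation scheme with exact radius

**Theorem 1.** For every $\varepsilon\in(0,1)$, a deterministic algorithm finds a spanning tree $T$ of $V$ with

$$R(T)\le D,\qquad L(T)\le(1+\varepsilon)\,\mathrm{OPT}(D),$$

in time $\exp(2^{O(1/\varepsilon)}\log^{O(1)}\Delta)$.

**Corollary 2.** Within the same time bound, one can compute $O(\varepsilon^{-1}\log n)$ spanning trees such that, for every spanning tree $T$, one of them has radius at most $R(T)$ and length at most $(1+\varepsilon)L(T)$.

### 3.2 Narrow plans

A *node* $u$ has a position, which is a terminal, and an integer *budget* $b(u)\ge0$. Its *diamond* is the Manhattan ball of radius $b(u)$ about its position. Node $u$ *covers* $v$ if $b(u)-d(u,v)\ge b(v)$, that is, if its diamond contains that of $v$.

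A *plan* is a rooted tree of nodes such that:

- the root is at $r$ and has budget at most $D$;
- every parent covers its children;
- every terminal is the position of some node.

Several nodes may share a position. The length of a plan is the sum of $d(u,v)$ over its arcs $(u,v)$. We call $u$ the *tail* of the arc and $v$ its *head*. Projecting a plan to the terminals and taking a shortest-path tree gives a spanning tree of radius at most $D$ and no greater length.

Let $G$ be the least power of two with $G\ge2D+2$. Given a shift $(s_1,s_2)\in\{0,\dots,G-1\}^2$ and a power of two $q\le G$, the *$q$-lines* are $x=s_1+\frac12+iq$ and $y=s_2+\frac12+iq$ for $i\in\mathbb Z$. They bound the *$q$-cells*. These form a quadtree with unit cells as leaves. Its top cell is a $2\times2$ block of $G$-cells whose interior contains the ball of radius $D$ about $r$.

A plan is *$K$-narrow* if every node can be given a leaf cell, its *home*, so that:

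1. every terminal has a node that is both positioned and homed there;
2. for every cell $Q$, the arcs with exactly one end homed in $Q$ have at most $K$ distinct tails.

We say that those arcs *cross* $Q$. A home need not be near the node's position.

**Theorem 3 (Structure).** For some shift there is a $K$-narrow plan with $D^{O(1)}$ nodes and length at most $(1+\varepsilon)\mathrm{OPT}(D)$, where $K=2^{O(1/\varepsilon)}\log^{O(1)}D$.

*Proof outline.* We process an optimal tree from small budgets to large ones. Wherever many tails are close together, we find a few nodes that cover them all and whose use is cheap on average. Extremal terminals, attached directly to these nodes, take over the arcs without losing any radius.

The only arcs that resist this are right-angle turns like those of Example 1. We keep their tails but home them beside their heads, where they are linearly ordered and few cross any cell. Appendix A contains the complete proof.

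### 3.3 The dimension boundary

**Theorem 4.** There is a constant $\eta>0$ such that approximating $\mathrm{OPT}(D)$ within $1+\eta$ in $(\mathbb Z^4,\ell_1)$ is NP-hard, even with $D=\Delta$ and polynomially bounded coordinates.

*Proof.* Covering points of the plane by the fewest slabs from a given family of horizontal and vertical slabs is APX-hard [16]. Take a feasible instance with $t$ points and slabs in total and optimum $k$. Passing to ranks, assume that all coordinates and slab ends lie in $\{1,\dots,t-1\}$. Discard any slab contained in a parallel one.

Put $\Lambda=t^3$, $D=4\Lambda$ and $r=0$. Create the terminals

$$\begin{aligned}
\text{point }(i,j)&\mapsto(\Lambda+i,\ \Lambda-i,\ \Lambda+j,\ \Lambda-j),\\
\text{vertical slab }[l,h]&\mapsto(\Lambda+l,\ \Lambda-h,\ \Lambda-t,\ \Lambda-t),\\
\text{horizontal slab }[l,h]&\mapsto(\Lambda-t,\ \Lambda-t,\ \Lambda+l,\ \Lambda-h).
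\end{aligned}$$

A point terminal is at distance exactly $D$ from $r$, so its root path must be coordinatewise nondecreasing. The only comparable pairs of nonroot terminals are a slab and a point it contains. A feasible tree of root degree $k'$ therefore yields a cover of size at most $k'$. Its length is at least $k'(4\Lambda-3t)$.

Conversely, take an optimal cover and add at most one slab so that each available orientation occurs. Join these slabs to $r$, and join each point to a chosen slab containing it. Join every other slab to a parallel chosen slab. This is feasible, because slabs have norm at most $D-2t$ and parallel slabs are within $2t$ of each other. The length is at most $4\Lambda(k+1)+O(t^2)$.

For large $t$, a $(1+\eta)$-approximate tree thus gives a cover of size at most $(1+\eta)(k+2)$. Instances with bounded $k$ can be solved by enumeration. ∎

## 4 The Algorithm

*Proof of Theorem 1.* If $D\ge2n\Delta$, return an MST. Otherwise $D=\Delta^{O(1)}$, since $n\le(2\Delta+1)^2$. Try every shift.

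A *token* is a triple consisting of a terminal, a budget in $\{0,\dots,D\}$, and a depth bounded by the node count of Theorem 3. There are $D^{O(1)}$ tokens. A token may be the parent of any token of greater depth that it covers. The root token $(r,D,0)$ is always available for free.

For each cell $Q$ and sets $I,O$ of at most $K$ tokens, we compute a value $F(Q,I,O)$. The tokens in $I$ are supplied from outside, and those in $O$ must be created in $Q$.

- **Leaf.** Enumerate the sets of at most $2K+2$ tokens that contain $O$ and a token at the nonroot terminal of $Q$, if there is one. Each token pays the distance to its nearest permitted parent in the set, in $I$, or at the root. Take the cheapest set.
- **Internal cell.** Minimize $\sum_{i=1}^4F(Q_i,I_i,O_i)$ over the states of the four children, subject to $O\subseteq\bigcup_jO_j$ and $I_i\subseteq I\cup\bigcup_jO_j$.

In a solution for the top cell with $I=O=\varnothing$, every created token has a parent of smaller depth that is created somewhere or is the root. The solution therefore yields a plan of no greater length.

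Conversely, consider the plan of Theorem 3, with its root budget raised to $D$. For each $Q$, let $I$ and $O$ be the tokens of the nonroot tails of crossing arcs, homed outside and inside $Q$ respectively. These sets satisfy the recurrence.

In a leaf cell, at most $K+1$ nodes are required. Delete the nodes homed there that lead to none of them, and bypass every other unrequired node that has one child. This does not increase length and leaves at most $2K+2$ nodes. Hence the computed value is at most $(1+\varepsilon)\mathrm{OPT}(D)$. The running time is $D^{O(K)}$. ∎

*Proof of Corollary 2.* Run the algorithm for every integer $D\in[\Delta,2n\Delta]$. All spanning trees have length in $[M,2nM]$. Divide this range into intervals of ratio $1+\varepsilon$, keep an output of least radius from each, and rescale $\varepsilon$. ∎

## 5 Discussion

### 5.1 What the results decide

On polynomial grids in the plane, no constant inapproximability gap is NP-hard unless NP has quasi-polynomial algorithms. In four dimensions such a gap exists. On planar polynomial grids, Corollary 2 answers the portfolio question of [4] with factors $(1+\varepsilon,1)$, in quasi-polynomial time.

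### 5.2 What remains open

We do not obtain polynomial time. The running time is also not quasi-polynomial for exponentially large coordinates, which the reduction in [4] uses. The constants make the algorithm unsuitable as a practical router. The proof uses one common radius bound, so it does not cover separate deadlines for the sinks. Dimension three is open.

## 6 Conclusion

On planar grids of polynomial size, a hard radius budget is compatible with arbitrarily accurate wirelength optimization in quasi-polynomial time. The proof treats a tree as a family of nested diamonds, and accounts for a turning vertex in the place where its children lie.

## Appendix A. Complete Proof of the Structure Theorem

Assume $\varepsilon\le1/100$ and let $L=\mathrm{OPT}(D)$. For a uniformly random shift, we construct a plan that is always narrow and has expected length $(1+O(\varepsilon))L$. Rescaling $\varepsilon$ then proves Theorem 3.

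### A.1 Parameters

The *drop* of an arc $(u,v)$ is $b(u)-b(v)$, which is at least its length. To *move* the arc to $h$ is to make $h$ the parent of $v$. For a node $a$ and a point $t$, put $b_a(t)=b(a)-d(a,t)$. The *axes* of a point are the horizontal and vertical lines through it. No budget changes before Section A.6.

View an optimal tree $T^*$ as a plan with $b(v)=D-d_{T^*}(r,v)$. Its total drop is $L$. Call an arc $(u,v)$ *long* if its drop is at least $\delta b(u)$.

Let $\delta$ range over the $\lceil1/\varepsilon\rceil$ largest powers of two not exceeding $\varepsilon$. For one arc, the values $\delta b(u)$ for which it is long sum to at most twice its drop. We can therefore fix $\delta$ so that

$$\sum_{(u,v)\in T^*\text{ long}}\delta\, b(u)\le2\varepsilon L.\tag{1}$$

Let $J=\log_2G$, and let $\theta$ be the largest power of two not exceeding $\delta/J$. Let $\lambda=(2^{1/\varepsilon}J)^C$ for a large absolute constant $C$.

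**Few** means at most $\lambda^{O(1)}$, with an absolute exponent. In particular, $J$, $1/\delta$ and $1/\theta$ are all bounded in this way.

### A.2 The initial plan

The *checkpoints* are the numbers $\lambda^{i+\xi}$ for $i\in\mathbb Z$. For uniform $\xi\in[0,1)$, the checkpoints in an interval of length $\ell$ have expected sum $\ell/\ln\lambda\le\varepsilon\ell$. Fix $\xi$ so that

$$\Phi:=\sum_{(u,v)\in T^*}\ \sum_{\text{checkpoints }\rho\in(b(v),\,2b(u)-b(v)]}\rho\ \le\ 2\varepsilon L.$$

We modify $T^*$ in three steps.

**Cutting.** Consider each arc $(u,v)$ that is not long and has a checkpoint $\rho\in(b(v),b(u)]$. Let $w$ be the highest ancestor of $u$ in $T^*$, possibly $u$, with $b(w)<2\rho$. If $b(w)\ge3\rho/2$, move the arc to $w$. This makes it long.

Now call the long arcs *links* and the others *short arcs*. A link remains a link when moved. A *piece* is a component of the short arcs, and its *top* is its highest node. If $p$ is an ancestor of $u$ in the same piece, then

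$$b(p)\le2\lambda\, b(u).\tag{2}$$

Indeed, otherwise some checkpoint $\rho$ satisfies $b(u)<\rho$ and $2\rho\le b(p)$. The arc of the path that passes $\rho$ was not moved, so its node $w$ has budget below $3\rho/2$. The arc entering $w$ is then long and lies on the path, a contradiction.

**Normalizing.** To *normalize* a link with tail $u$, move it to the top $w$ of the piece of $u$ if $b(w)<(1+\delta)b(u)$. It stays long. Normalize every link.

**Relays.** Call $w$ a *checkpoint node* if there is a checkpoint in $(b(w),b(p)]$, where $p$ is its parent. The budgets of these nodes sum to at most $\Phi$, because normalization raised the tail budget of an original long arc by at most its drop.

For a checkpoint node $w$ with $b=b(w)>0$, its *upper band* is the set of points $t$ with

$$b(1-1/\lambda)\le y(t)-y(w)\le b(1-1/\lambda^2).$$

Consider the terminals in both this band and the diamond of $w$. On each closed side of the vertical axis of $w$, choose one nearest to that axis, if there is one. Add a child of $w$ at each chosen $t$, with budget $b_w(t)\le b/\lambda$. Do the same in the other three directions. These children are *relays*. Their entering arcs are links, and we normalize them.

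The result is the *initial plan*. By (1) and the choice of $\xi$,

$$\text{total drop}\le(1+O(\varepsilon))L,\qquad\sum_{\text{links }(u,v)}\delta\, b(u)=O(\varepsilon L).\tag{3}$$

### A.3 Few donors cover many tails

The construction proceeds in rounds $\beta=1,2,4,\dots$, up to $D$. In round $\beta$, put $\sigma=\delta\beta/40$. The *tiles* of the round are the squares of a fixed grid of side $\sigma$, independent of the shift.

Throughout round $\beta$, every node of budget greater than $4\beta$ will be an initial node with its initial entering arc.

**Lemma A.1.** Let $W$ be the current total drop. Suppose that each of several tiles contains a set $U$ of more than $\lambda^7$ nodes with budgets below $2\beta$. Then each $u\in U$ can be assigned a *donor* $a$ that covers it, with few donors per tile, so that the following hold.

1. Over all these tiles and their donors,
$$\sum(b(a)+\beta)=O\!\left(\frac{W+\Phi+\beta\sum|U|}{\delta\lambda}\right).$$
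2. Each $u$ is of one of two kinds.
   - *Easy:* either $b_a(u)\ge b(u)+4\sigma$, or $u$ is more than $2\sigma$ from both axes of $a$.
   - *Axial:* for every ancestor $p$ of $u$ that is its parent or has budget at most $3\beta$, either $a$ covers $p$ or $a$ lies on the path from $p$ to $u$.
3. Consider the axial nodes $u$ of one tile that are not their own donor and whose grandparent differs from $u$ by more than $5\sigma$ in both coordinates. They have at most $\lambda^2$ distinct parents.

*Proof.* Fix a tile with center $c$. Let $F$ consist of the nodes $w$ within $4\sigma$ of an axis of $c$ that satisfy

$$-\sigma\le b_w(c)\le3\beta.$$

Then $U\subseteq F$, and all ancestors of nodes of $U$ satisfy the lower bound.

Let $f$ be the total drop of the arcs whose heads are in $F$, plus the total budget of the checkpoint nodes in $F$. A node lies in $F$ for only $O(1/\delta)$ tiles, since $c$ must be within $4\sigma$ of one of its axes and within $O(\beta)$ of a corner of its diamond. For part 1 it therefore suffices to find $O(\lambda^5)$ donors of total budget $O(f/\lambda+\lambda^6\beta)$.

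Let $\rho$ be the least integer at least $2\beta$ for which at most $\lambda^2$ arcs $(p,w)$ with $w\in F$ satisfy $b(w)<\rho\le b(p)$. Then $\rho\le2\beta+f/\lambda^2$. The least checkpoint $\rho'\ge\rho$ thus satisfies $\rho'\le2\lambda\beta+f/\lambda$.

From each $u\in U$, walk upward as long as the parent is in $F$ and has budget below $\rho'$. Let $w$ be the node where the walk stops.

*Case 1: $w$ is the root.* Use it as the donor. Its budget is below $\rho'$, and $u$ is axial.

*Case 2: the parent $g$ of $w$ has budget below $\rho'$.* Then $g\notin F$.

Among all such parents with $b_g(c)>3\beta$, any one satisfies $b_g(u)\ge b(u)+4\sigma$ for every $u\in U$.

The other such parents are more than $4\sigma$ from both axes of $c$. Within one quadrant, their functions $b_g$ differ by constants on the tile. The one maximizing $b_g(c)$ therefore covers every node of $U$ that the others cover.

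So five donors of budget below $\rho'$ suffice, and these nodes $u$ are easy.

*Case 3: the parent of $w$ has budget at least $\rho'$.* The walk, together with the arc entering $w$, contains an arc counted in the definition of $\rho$. That arc determines $w$, so there are at most $\lambda^2$ such nodes $w$. We make all their nodes $u$ axial.

If $b(w)\le\lambda^4\beta$, use $w$ as the donor. Do the same if $w$ is a relay, since its budget is then at most $2/\lambda$ times the drop of its entering arc.

Otherwise $w$ is a checkpoint node with $b=b(w)>\lambda^4\beta$. By symmetry, assume it lies below $c$ near the vertical axis. Then $y(c)-y(w)\ge b-4\beta$, so all points within $4\beta$ of $c$ are above the upper band of $w$.

Call an arc on one of the walks ending at $w$ a *jump* if its drop is at least $b/(2\lambda^2)$ and its head has budget at most $2/\lambda$ times that drop.

- If there are more than $\lambda^3$ jumps, use $w$ as the donor for all these walks. Its budget is at most $2/\lambda$ times the total drop of the jumps.
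- Otherwise, for each walk containing a jump, use the head of a jump on it as the donor.

It remains to treat a walk with no jump. An arc from below the band to above it has drop at least $b/(2\lambda)$ and head budget at most $b/\lambda^2$, so it would be a jump. Hence the walk contains a node $g$ in the band.

The parent of $u$ is above the band, since otherwise the arc entering $u$ would be a jump. The ancestors of $u$ with budget at most $3\beta$ are above the band too. All these nodes descend from $g$.

Let $a$ be the upper relay of $w$ on the same side as $g$. For every point $p$ above the band,

$$d(w,a)+d(a,p)\le d(w,g)+d(g,p).$$

This holds because $x(a)$ lies between $x(w)$ and $x(g)$, while $y(a)$ lies between $y(w)$ and $y(p)$. Thus $a$ covers every descendant of $g$ above the band, and we use it as the donor. The two upper relays have total budget at most $2b/\lambda$.

Adding the cases proves parts 1 and 2. In part 3, the walk does not stop at $u$, and it cannot enter the grandparent. So the parent is one of the nodes $w$ of Case 3. ∎

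### A.4 A link is served or it turns

Fix a donor $a$. In each tile and each closed quadrant of $a$, choose a terminal nearest to the vertical axis of $a$ and one nearest to its horizontal axis. These terminals, at most eight per tile, are the *portals* of $a$.

**Lemma A.2.** Let $(u,v)$ be a long normalized link with $\beta\le b(u)<2\beta$, and let $a$ be the donor of $u$. Assume that the arc entering $u$ is long if it is a link. Then one of the following holds.

- **Served.** There are a terminal $t$ within $4\beta$ of $u$ and a multiple $\kappa\le b(u)+7\delta\beta$ of $\sigma$ such that a node at $t$ with budget $\lfloor\min(b_a(t),\kappa)\rfloor$ covers $v$. The terminal $t$ is a portal or the position of $a$.
- **Turn.** The node $u$ is axial, differs from $a$, and is the top of its piece. Up to exchanging coordinates, $v$ and the parent $p$ of $u$ satisfy
$$\begin{aligned}|x(v)-x(u)|&<2\sigma,&|y(v)-y(u)|&>34\sigma,\\|x(u)-x(p)|&>30\sigma,&|y(u)-y(p)|&<6\sigma.\end{aligned}\tag{4}$$

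The cases can be chosen so that all turning links of $u$ point in the same direction.

*Proof.* Put $a$ at the origin and write $\mathrm{reg}(w)=b_a(w)-b(w)$. If $a$ covers $u'$ and $u'$ covers $v'$, then

$$\mathrm{reg}(v')-\mathrm{reg}(u')=[b(u')-b(v')-d(u',v')]+[d(a,u')+d(u',v')-d(a,v')],\tag{5}$$

and both brackets are nonnegative.

Suppose also that $\mathrm{reg}(v')<4\sigma$ and $b(u')-b(v')\ge40\sigma$. We claim that one of the following holds.

- **(A)** A portal $t$ in the tile of $u'$ has $d(a,t)+d(t,v')\le d(a,u')+d(u',v')$.
- **(B)** $d(a,u')<4\sigma$.
- **(C)** $u'$ is less than $2\sigma$ from an axis. The step to $v'$ moves less than $2\sigma$ along that axis and more than $34\sigma$ across it.

Reflect so that both coordinates of $u'$ are nonnegative. If $y(v')\ge y(u')+\sigma$, take the portal nearest the vertical axis. It satisfies $0\le x(t)\le x(u')$ and $0\le y(t)\le y(v')$, which gives (A). The case $x(v')\ge x(u')+\sigma$ is symmetric.

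Otherwise, the first coordinate contributes $2\min\{x(u'),(x(u')-x(v'))^+\}$ to the second bracket of (5). So $x(u')<2\sigma$ or $|x(u')-x(v')|<2\sigma$, and likewise for $y$. The first bracket gives $d(u',v')>36\sigma$. Hence (B) or (C) holds. If (B) fails, the direction in (C) is determined by $u'$ and the chosen reflection. This proves the claim.

Now consider $(u,v)$, and let $\kappa$ be the least multiple of $\sigma$ that is at least $b(u)+10\sigma$. If $\mathrm{reg}(v)\ge4\sigma$, any portal in the tile of $v$ serves the link. Otherwise apply the claim. In case (A) the portal serves. In case (B) we have $b(a)<b(u)+8\sigma$, so the position of $a$ serves.

In the remaining case, $u$ is axial, differs from $a$, and is not the root. Say $|y(u)|<2\sigma$.

Suppose that $u$ is the top of its piece. Then $a$ covers its parent $p$, and $b(p)-b(u)\ge40\sigma$. Applying (5) to $(p,u)$ gives $|y(p)-y(u)|<6\sigma$ and $d(p,u)>36\sigma$. This is a turn.

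Suppose instead that $u$ is not the top. By normalization, its piece contains a nearest ancestor $p$ with $b(p)\ge(1+\delta)b(u)$. It satisfies $b(p)\le b(u)+6\delta\beta$. Raise $\kappa$ to the least multiple of $\sigma$ that is at least $b(p)+10\sigma$.

If $a$ lies on the path from $p$ to $u$, its position serves. Otherwise $a$ covers $p$, and we apply the claim to $(p,u)$. In case (A), the portal covers $u$ and hence $v$. In case (C), the axis must be vertical because $|y(u)|<2\sigma$. So both (B) and (C) give $d(a,p)<6\sigma$. Then $b(a)<b(p)+10\sigma$, and the position of $a$ serves. ∎

### A.5 The sweep

Every link is *pending*, *settled* by some tile, or *closed*. Initially all links are pending. Pending links are always long and normalized.

Each tile will *register* few nodes. A node registered in round $\beta$ has budget below $8\beta$ and lies within $O(\beta)$ of the tile.

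A *hub* is a new child of a donor $a$, with budget at most $4\beta$. The current tile registers it, and its entering arc is a link. If $b(a)\ge8\beta$, this link is normalized and becomes pending. Otherwise the tile settles the link and registers $a$.

The *level* of a settled link is the largest $q$ such that a $q$-line meets the diamond of its tail, if there is one. The level of a short arc is the largest $q$ such that a $q$-line separates its ends.

Round $\beta$ has two steps. All choices within a step refer to the plan at the start of that step.

**Step I.** Each tile settles the pending links whose tails lie in it and have budgets in $[\beta,2\beta)$. Let $U$ be the set of these tails.

If $|U|\le\lambda^7$, register $U$. Otherwise apply Lemmas A.1 and A.2, and move each served link to the hub that Lemma A.2 describes. This needs $O(\delta^{-3})$ hubs per donor. The turning links stay in place. We call them *rungs*, and call their tails *elbows*.

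**Step II.** Put $q=\beta/\theta$. *Examine* every short arc and settled link of level $q$ whose tail has budget below $2\beta$. In each tile, let $U$ be the set of their tails.

If $|U|\le\lambda^7$, *mark* the positions of $U$. Otherwise apply Lemma A.1. Consider a tail $u$ with donor $a$, and put $z=b_a(u)\ge b(u)$. The diamond of $u$ meets a $q$-line, say $y=y_0$. Since $|y(u)-y_0|\le z$, the node $u$ is within $3z$ of one of the two points

$$\big(x(a)\pm(b(a)-|y_0-y(a)|),\ y_0\big).\tag{6}$$

Mark these points. The tile makes few marks, since at most two $q$-lines are involved.

Put $\bar z=\min(z,4\beta)$. If $\bar z<2b(u)$, leave the arcs of $u$ alone. In that case $u$ is within $6b(u)$ of a mark.

Group the other tails by donor, by $2q$-cell, by the integer $k$ with $2^k\le\bar z<2^{k+1}$, and by square in a fixed grid of side $2^k/8$. By (6), there are $O(J)$ groups per donor. For each group, create a hub at the position $t$ of one member, with budget $\min(b_a(t),4\beta)$. It covers every member $u$, because

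$$b_a(t)-d(t,u)\ge z-2d(t,u)\ge\bar z/2\ge b(u),\qquad4\beta-2\sigma\ge b(u).$$

Move the examined arcs of the group to this hub. They become closed links and are never examined again. A closed link no longer counts as a rung.

**Validity.** Budgets never increase along an arc. Every new path from a donor through a hub to a head has positive drop, so no cycle is created.

Round $\beta$ moves only existing arcs whose tails have budget below $2\beta$. Hubs never become tails of pending links, since those require budget at least $8\beta$ when created. This maintains the assumption of Section A.3. It also shows that a tail treated in Step I is an initial node with its initial entering arc, as Lemma A.2 requires.

After the last round no link is pending. Every link is a rung or has a registered tail.

**Lemma A.3.** The rungs entering the elbows of one tile have at most $\lambda^2$ distinct tails.

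*Proof.* Let $w$ be an elbow of round $\beta$, entered by a rung $(p,w)$. That rung was created in a round $\beta'\ge\beta$. The arcs entering $p$ and $w$ were still initial at the start of both rounds. By (4) applied at $p$, the parent of $p$ differs from $w$ by more than $28\sigma$ in both coordinates. Apply part 3 of Lemma A.1. ∎

Let $A$ be the sum of $\beta$ over all links that Step I takes from pending to settled, where $\beta$ is the round concerned.

**Lemma A.4.** We have $\mathbb E[\delta A]=O(\varepsilon L)$. The expected total drop after the sweep is $(1+O(\varepsilon))L$.

*Proof.* Let $Y$ be the corresponding sum of $\beta$ over examined arcs. Let $Z$ be the sum of $b(a)+\beta$ over all hubs, where $a$ is the hub's donor. At all times, the total drop exceeds its initial value by $O(\delta A+Y+Z)$. By (3),

$$A=O(\varepsilon L/\delta+Z).$$

An arc examined at level $q$ contributes $\theta q$ to $Y$. A short arc of length $\ell$ has level $q$ with probability $O(\ell/q)$. For an initial link with tail $u$, the diamond of its tail when settled lies in a fixed ball of radius $O(b(u))$. Its level is therefore $q$ with probability $O(b(u)/q)$. Since $\theta J\le\delta$, these arcs contribute $O(\varepsilon L)$ in expectation.

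The construction through round $\beta$ depends only on the shift modulo $2\beta/\theta$. Condition on that residue, and consider a link created in this round from a donor $a$. The diamond of its tail when settled lies in a now fixed ball of radius $O(b(a))$.

This ball meets $O(1+\theta b(a)/\beta)$ of the $(2\beta/\theta)$-lines. For larger $q$, each of them is a $q$-line with probability $2\beta/(\theta q)$. The link thus contributes $O(J(b(a)+\beta))$ in expectation. Hence

$$\mathbb EY=O(\varepsilon L+J\,\mathbb EZ).$$

There are $H=O(\delta^{-3}+J)$ hubs per donor and $O(J)$ steps. Part 1 of Lemma A.1 gives

$$Z=O\!\left(\frac{HJ}{\delta\lambda}\right)(L+A+Y+Z),$$

and therefore

$$\mathbb EZ=O\!\left(\frac{HJ^2}{\delta^2\lambda}\right)(L+\mathbb EZ).$$

For large $C$, this yields $\mathbb EZ\le\varepsilon L/J$. Both claims follow. ∎

**Lemma A.5.** Let $Q$ be a cell of side $q_0\le G$. After the sweep, the following hold.

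1. There is a set of few points such that every short arc $(u,v)$ with exactly one end in $Q$ and $b(u)<2\theta q_0$ has $u$ within $6b(u)$ of one of them.
2. Over all rounds, few tiles have a settled link whose tail's diamond meets $\partial Q$.

*Proof.* For each $q\ge q_0$, take the marks made in round $\theta q$ by tiles within $3\theta q$ of $Q$. There are few of these. An arc in part 1 has some level $q\ge q_0$ and was examined without being closed. This proves part 1.

A link in part 2 has some level $q\ge q_0$. Suppose that it was settled in round $\beta$. If $\beta\ge\theta q/4$, its tile is within $O(\beta)$ of $Q$ and has side $\Omega(\delta\theta q_0)$. There are few such tiles.

Otherwise its tail has budget below $8\beta<2\theta q$, so the link was examined without being closed. Its tile is then within $O(\beta)$ of one of the marks. Again there are few such tiles. ∎

### A.6 Short arcs

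From now on, only nodes that still have a rung count as elbows. Give each elbow a *twin*: a new child with the same position and budget, which takes over its short arcs and becomes the top of the piece.

Choose $s_0\in\{0,\dots,G-1\}$ uniformly at random. Two nodes are in the same *$\tau$-block* if $\lfloor(b-s_0)/\tau\rfloor$ agrees on them.

For a short arc $e=(u,v)$, let $q(e)$ be its level. Let $\tau(e)\le G$ be the largest power of two for which its ends are in different blocks. Its *scale* $h(e)$ is the largest power of two not exceeding

$$\min\{\max(q(e),\tau(e)),\ b(u)/16\}.$$

The length of $e$ equals its drop and is less than $2h(e)$. Also $h(e)\ge1$.

For each scale $h$, consider the cells of side $\max(1,\theta h)$. In each one containing tails of short arcs of scale $h$, choose one such tail as the *leader*. Define *trails* as follows.

- Each tail of a link, and each leader with budget below $32h$, has a *full trail*. It consists of the node and all its ancestors in its piece.
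- Each other leader of scale $h$ has an *$h$-trail*. It consists of the leader and its ancestors in the same piece and the same $2h$-block.

Nodes on full trails are *pinned*. The *rank* of any other node is the largest $h$ such that it lies on an $h$-trail. Define new budgets by

$$b'(v)=\begin{cases}b(v)&\text{if }v\text{ is pinned},\\8h+((b(v)-s_0)\bmod2h)&\text{if }v\text{ has rank }h,\\0&\text{if }v\text{ is on no trail}.\end{cases}$$

Then $b'\le b$, and all links remain valid. Assign each node on a trail to one trail that determines its new budget.

Now move each short arc $(u,v)$, of scale $h$, as follows.

- **If $v$ is pinned,** its trail contains $u$. Move the arc to the highest node of that trail in the cell of $u$. Both ends retain their budgets.
- **If $v$ has rank $h'\ge h$,** then $b(u)\ge32h'$. This forces $\tau(e)\le h\le h'$, so the trail of $v$ contains $u$. Move the arc to the highest node $u'$ of that trail in the cell of $u$. If $u'$ is pinned or has rank $h'$, then $b'(u')-b'(v)\ge b(u')-b(v)$. Otherwise $b'(u')\ge16h'$, while $b'(v)+d(u',v)\le12h'$.
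- **Otherwise** $b'(v)\le5h$. Move the arc to the leader of the cell of $u$. The leader has new budget at least $8h$ and is within $3h$ of $v$.

Each moved arc is valid and has positive new drop, so the result is a plan. An arc of length $\ell$ grows by at most $2\theta h(e)$, whose expectation is $O(\theta J\ell)$. The total expected increase is $O(\varepsilon L)$.

**Lemma A.6.** Fix a point and $z>0$. The nodes other than elbows that lie within $100z$ of the point and have $b'\ge z$ are assigned to few trails.

*Proof.* A node of rank $h$ has $h\ge z/10$ and is within $2h$ of its leader. There are $O(\theta^{-2})$ such leaders for each $h$.

For pinned nodes, fix one of the $O(J)$ ranges $[B,2B)$ for the budget, with $B\ge z/2$. By (2), the bottom node of the trail has budget at least $B/(2\lambda)$, and it is within $O(B)$ of the point. It is either a leader of scale $\Omega(B/\lambda)$ or a node registered in a round $\Omega(B/\lambda)$. There are few nodes of either type. ∎

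Two consequences will be used. First, the short arcs of scale $h$ with tails in one cell of side $\max(1,\theta h)$ now have few distinct tails. Second, few of the nodes in Lemma A.6 are tops of pieces, since a trail contains at most one top.

### A.7 Elbows

Every node other than an elbow is homed at its position. Each elbow will be homed inside its own diamond.

Traverse the plan from the root downward. At a node $a$, group its elbow children into *families* by tile and by direction of their rungs. Consider one family $u_1,\dots,u_m$ from round $\beta$. By symmetry, assume that its rungs point upward, and order it by abscissa.

The *heads* of the family are the heads of its rungs. They lie above the tile and within $3\beta$ of every $u_j$. Let $\pi(\zeta)$ be the least index maximizing

$$b(u_j)+y(u_j)-|\zeta-x(u_j)|.$$

For $j<j'$, the expression for $j'$ minus that for $j$ is nondecreasing in $\zeta$. Hence $\pi$ is nondecreasing.

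For a head $v$, put $z(v)=b_a(v)$. Group the heads into *classes* by the integer $k$ with $2^k\le z(v)+1<2^{k+1}$, and by square in a fixed grid of side $\min(\sigma,2^k/16)$. The *span* $[\zeta^-,\zeta^+]$ of a class is the horizontal range of its square. Call $v$ *rigid* if $b'(v)>z(v)/2$.

Modify the family in four steps.

1. If a head has parent $u_j$ with $j<\pi(\zeta^-)$, move its arc to $u_{\pi(\zeta^-)}$. If $j>\pi(\zeta^+)$, move it to $u_{\pi(\zeta^+)}$. The monotonicity above shows that the head remains covered.
2. Suppose that the nonrigid heads of a class now have more than $\lambda$ parents. Add a *collector*: a child of $a$ at the position of one such head $t$, with budget $z(t)$. Move the arcs of all nonrigid heads of the class to it. It covers them, since $z(t)-d(t,v)\ge z(v)-2d(t,v)\ge z(v)/2$.
3. Make $u_1$ the parent of every twin of the family with $b'\le\beta/2$.
4. Home each $u_j$ at the position of one of its current heads, or at its own position if it has none.

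**Lemma A.7.** Each class ends with few parents, and each tile has few families. The total expected increase in length is $O(\varepsilon L)$.

*Proof.* The nonrigid heads of a class end with at most $\lambda$ parents.

A rigid head is the top of a piece or an elbow. There are few of the first type by Lemma A.6. Those of the second type have budgets $\Theta(2^k)$, so they come from few tiles. By Lemma A.3, they had few parents before step 1, and that step adds at most two.

Next consider the elbows of one tile. Few registered nodes cover any of them, since few registered diamonds meet the tile while having budget at least $\beta$. The elbows entered by rungs are heads of at most $\lambda^2$ families, by Lemma A.3. In each of these they occupy few classes, because the class squares have side at least $\sigma$. So the tile's elbows have few parents and form few families.

Steps 1–3 add at most $2\sigma$ per head or twin, for a total of $O(\delta A)$.

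A collector's entering arc has length at most $d(a,u_j)+3\beta$ for every $j$. Charge it equally to the indices strictly between $\pi(\zeta^-)$ and $\pi(\zeta^+)$, of which there are at least $\lambda-2$. For each $k$, an index is charged from only one column of squares, and a column contains $O(1/\delta)$ classes. The collectors therefore cost

$$O\!\left(\frac{J}{\delta\lambda}\right)\sum_{\text{elbows }u}\big(d(\mathrm{parent}(u),u)+3\beta_u\big),$$

where $\beta_u$ is the round of $u$. The sum has expectation $O(L/\delta)$ by Lemma A.4. ∎

**Lemma A.8.** For every cell $Q$ and every family, the arcs that enter its heads or twins and cross $Q$ have few tails.

*Proof.* By Lemma A.6, few twins remain with a parent other than $u_1$.

The upper boundary of the diamond of $a$ lies on the graph of

$$g(\zeta)=y(a)+b(a)-|\zeta-x(a)|.$$

This graph meets the four lines bounding $Q$ at no more than six *special abscissae*. Call a class *exposed* if $2^k\ge\sigma$, or if its span is within $2^{k+3}$ of a special abscissa. There are $O(J/\delta^2)$ exposed classes, so they have few parents in total.

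Let $v$ belong to an unexposed class, so $z(v)<2\sigma$. Then $y(v)\ge y(a)$. Otherwise, reflect $v$ in the horizontal axis of its original elbow. The image lies in the elbow's diamond and hence in that of $a$, which by (4) forces $z(v)>68\sigma$.

Thus $v$ lies at distance $z(v)$ below the point $(x(v),g(x(v)))$. Its position and its home are both within $2z(v)<2^{k+2}$ of that point. Since $g$ has slopes $\pm1$ and the class is unexposed, all three points lie on the same side of each line bounding $Q$.

It follows that the collector of an unexposed class has no crossing arc to a head.

Finally, suppose that $u_j$ has only unexposed heads and has a crossing arc to one of them. A special abscissa $\zeta$ then separates the spans of two of its heads. Step 1 and the monotonicity of $\pi$ give $j\le\pi(\zeta)\le j$. So there are at most six such elbows. ∎

### A.8 Counting the crossing tails

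Fix a cell $Q$ of side $q_0\le G$. There are four kinds of arcs.

**Short arcs.** Both ends are homed at their positions. Consider a crossing arc of scale $h$.

If $h\ge\theta q_0/16$, its tail is within $3h$ of $Q$. It therefore lies in one of few cells of side $\max(1,\theta h)$.

If $h<\theta q_0/16$, the arc already crossed $Q$ before Section A.6. Its level is then at least $q_0>h$, so its old tail has budget below $32h<2\theta q_0$. Part 1 of Lemma A.5 again confines it to few such cells.

Each of these cells contributes few tails.

**Settled links other than rungs.** Both homes lie in the diamond of the tail, so that diamond meets $\partial Q$ if the link crosses. By part 2 of Lemma A.5, the tail is registered by one of few tiles.

**Closed links.** A link closed at level $q$ has both homes in one $2q$-cell, so it can cross only if $q\ge q_0$. Its tail is then registered by a tile of round $\theta q$ within $O(\theta q)$ of $Q$. There are few such tiles.

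**Arcs entering heads of families, twins or collectors.** Call a family *relevant* if the diamond of one of its elbows meets $\partial Q$. Every elbow had a rung after the sweep, so Lemmas A.5 and A.7 show that few families are relevant. By Lemma A.8, each contributes few tails, together with its parent $a$.

In any other family, the elbows' diamonds all contain the tile and avoid $\partial Q$. The homes of its elbows, heads, twins and collectors therefore lie on one side of $\partial Q$. An arc from $a$ to a collector can cross only if the arcs from $a$ to these elbows cross. In that case $a$ has already been counted as the tail of an arc entering an elbow.

The plan is thus $\lambda^{O(1)}$-narrow, and $\lambda^{O(1)}=2^{O(1/\varepsilon)}\log^{O(1)}D$. Each terminal is represented at its own home by its original node or by that node's twin.

Each step of the sweep, and each of Sections A.6 and A.7, at most doubles the number of nodes. The plan therefore has $D^{O(1)}$ nodes.

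By Lemma A.4, Section A.6 and Lemma A.7, its expected length is $(1+O(\varepsilon))L$. Some choice of the shifts attains this bound, which proves Theorem 3. ∎
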